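\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,geometry,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\def\T{{\mathrm{\scriptscriptstyle T}}}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\LARGE A short proof of identification in mediation analysis

with unmeasured mediator-outcome confounding}

\bigskip
\textbf{Abstract}
\end{center}

\noindent Randomizing an exposure does not remove confounding between a
mediator and an outcome. Sun and Ye showed that, in partially linear models,
natural direct and indirect effects are nevertheless identified when the
variance of the mediator changes with the exposure. We prove their theorem from
three scalar identities, each affine in a single unknown. The argument gives
existence and uniqueness together, under a condition which is weaker than theirs
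and is necessary for uniqueness. The same identities lead to short derivations
of their influence function, with a correction, and of the robustness of their
estimating function.

\medskip
KEY WORDS: Causal inference; heteroscedasticity; identification; influence
function; mediation.

\section{Introduction}

Many studies in medicine and the social sciences ask how much of the effect of
an exposure $A$ on an outcome $Y$ is transmitted by a mediator $M$. The
regression analysis of \cite{baron} answers with a product of coefficients. The
natural direct effect (NDE) and natural indirect effect (NIE) of \cite{rg} and
\cite{pearl} give the question a counterfactual meaning. The usual methods for
these effects require the measured baseline covariates $X$ to account for all
confounding \citep{imai,hines}, including that between $M$ and $Y$.

To allow for further baseline covariates $U$ which are not measured,
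\cite{sunye} study the partially linear model
\begin{equation}
\label{eq:model}
\begin{gathered}
E(Y\mid M,A,X,U)=\theta_1M+\theta_2A+g(X,U);\\
E(M\mid A,X,U)=\theta_3A+h(X,U),
\end{gathered}
\end{equation}
with $g$ and $h$ unknown. Their main result, Theorem 1 of their paper, concerns
a randomized exposure which alters the variance of $M$. It states that
$\theta=(\theta_1,\theta_2,\theta_3)^\T$ is identified from the law of
$O=(Y,A,M,X)$, as the only solution of a system of conditional moment equations.
We refer throughout to the arXiv version of their paper.

\subsection{Motivation and related work}

Changes in variance were used to identify structural coefficients by
\cite{rigobon} and \cite{lewbel}. \citet[Lemma 3.1]{genius} obtained an explicit
ratio formula of this kind, which \citet[Result 3]{fulcher} applied to the NIE.
\citet[Lemma 1]{wick} recover both effects, for several mediators, by
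identifying the mediator regressions first and then imposing a rank condition.
In model (\ref{eq:model}) the ratio formula and the rank condition both require
\[
\kappa\equiv E[\{A-E(A\mid X)\}\var(M\mid A,X)]\neq0.
\]
They therefore do not give the full theorem. For instance, if $A$ and $X$ are
independent Bernoulli$(1/2)$ variables and $\var(M\mid A,X)=1+|A-X|$, then the
variance changes with the exposure in each stratum, but $\kappa=0$. The recent
one-lemma treatment of \cite{milunovich} assumes conditionally uncorrelated
structural errors, whereas here the errors are correlated through $U$.

The proof of \cite{sunye} has two stages. A lemma first verifies that $\theta$
solves the system. The centered system is then evaluated at a second solution
and the two are subtracted. Because one equation is bilinear in the unknowns,
and the equations are coupled, the difference carries two auxiliary functions
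$r_1(A,X)$ and $r_2(A,X)$, which are left unspecified.

Here we replace the bilinear equation by a conditional covariance. A covariance
given $(A,X)$ is unaffected by adding functions of $(A,X)$ to its arguments, so
the second unknown and the nuisance function both drop out. We are left with
three identities of the form
\[
\text{observable quantity}=(\theta_j-t_j)\times V+\text{function of }X,
\]
where $t_j$ is a trial value and $V$ is not a function of $X$. The theorem can
be read off from them, with no existence lemma, comparison of two solutions,
auxiliary functions or rank condition. The covariance calculation itself
underlies the ratio formula and the lemma of Sun and Ye, and the order in which
we solve for the parameters is implicit in their system. The simplification
consists in doing that calculation once, at an arbitrary trial value, so that it
settles uniqueness as well.

Section \ref{sec:ident} states the assumptions and the identification theorem.
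Section \ref{sec:inf} applies the same identities to the influence function and
to robustness, and section \ref{sec:dis} concludes. The proofs are in the
Appendix.

\section{Notation and assumptions}
\label{sec:ident}

Write $M_a$ and $Y_{a,m}$ for the potential mediator and outcome. If sequential
ignorability holds given $(X,U)$, then under (\ref{eq:model})
\begin{align*}
\text{NDE}(a,a')&\equiv E(Y_{a,M_{a'}}-Y_{a',M_{a'}})=\theta_2(a-a'),\\
\text{NIE}(a,a')&\equiv E(Y_{a,M_a}-Y_{a,M_{a'}})=\theta_1\theta_3(a-a')
\end{align*}
\citep{fulcher,sunye}. These formulas explain the interest in $\theta$ and play
no part in the proofs.

Equalities between random variables hold almost surely, and ``a function of
$X$'' means a variable almost surely equal to a measurable function of $X$
alone. We write $\cov(V,V'\mid\cdot)=E[\{V-E(V\mid\cdot)\}V'\mid\cdot]$,
abbreviate $g(X,U)$ and $h(X,U)$ to $g$ and $h$, and put
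\[
g^*(X)=E(g\mid X),\qquad h^*(X)=E(h\mid X),\qquad \rho(X)=\cov(h,g\mid X).
\]

\subsection{Identification of mediation effects by heteroscedasticity}

The exposure is taken to be randomized within strata of $X$, in the sense that
\begin{equation}
\label{eq:rand}
A\perp U\mid X.
\end{equation}
For a trial value $t=(t_1,t_2,t_3)^\T\in\mathbb R^3$, let $\psi(O;t,h^*)$ be the
vector with components
\[
\psi_1=Y-t_1M-t_2A,\quad
\psi_2=\{M-t_3A-h^*(X)\}(Y-t_1M),\quad
\psi_3=M-t_3A.
\]
The system to be solved for $t$ is
\begin{equation}
\label{eq:res}
E\{\psi(O;t,h^*)\mid A,X\}=E\{\psi(O;t,h^*)\mid X\}.
\end{equation}
So that (\ref{eq:model}) and (\ref{eq:res}) make sense, we take $A$, $M$, $Y$
and $\psi$ to be integrable. Finite second moments of $A$, $M$ and $Y$ are
enough. The other conditional moments in the proof, including $\rho$, arise from
these by conditioning and are therefore finite.

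Sun and Ye assume that the law of $A$ given $X$ is non-degenerate and that,
almost surely, $\var(M\mid A=a,X)$ takes different values at different exposure
levels $a$. A one-to-one function of a non-degenerate variable is
non-degenerate, so their assumptions imply that
\begin{equation}
\label{eq:het}
\var(M\mid A,X)\text{ is not a function of }X.
\end{equation}
The following statement thus contains their Theorem 1 and their Lemma 1.

\begin{theorem}
\label{thm:id}
Suppose that (\ref{eq:model}), (\ref{eq:rand}) and (\ref{eq:het}) hold. Then
$\theta$ is determined by the law of $O$, and $t\in\mathbb R^3$ satisfies
(\ref{eq:res}) if and only if $t=\theta$.
\end{theorem}

Within strata of $X$, each parameter is the one multiple whose subtraction
removes a dependence on $A$. For $\theta_3$ the dependence is in the mean of
$M-t_3A$, for $\theta_1$ in the covariance of $M$ with $Y-t_1M$, and for
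$\theta_2$ in the mean of $Y-\theta_1M-t_2A$. None of these descriptions
requires $h^*$ to be known.

\begin{remark}
\label{rem:sharp}
Condition (\ref{eq:het}) is necessary for uniqueness in (\ref{eq:res}). Take
$t=(\theta_1+c,\theta_2-c\theta_3,\theta_3)^\T$. Identities
(\ref{eq:a1})--(\ref{eq:a3}) of the Appendix, which do not use (\ref{eq:het}),
give
\[
E(\psi\mid A,X)=\{g^*-ch^*,\ \rho-c\var(M\mid A,X),\ h^*\}^\T .
\]
If (\ref{eq:het}) fails, this is a function of $X$ for every $c$.
\end{remark}

\section{Semiparametric inference}
\label{sec:inf}

This section is not needed for Theorem \ref{thm:id}. In it we assume
(\ref{eq:model}), (\ref{eq:rand}) and finite third absolute moments of $A$, $M$
and $Y$. Let $P$ be the true law of $O$, let $\pi(X)=E(A\mid X)$, and define the
residuals
\[
Z=A-\pi(X),\quad R=M-\theta_3A-h^*(X),\quad
\varepsilon=Y-\theta_1M-\theta_2A-g^*(X).
\]
At $t=\theta$, identities (\ref{eq:a1})--(\ref{eq:a3}) say that
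\begin{equation}
\label{eq:w}
E(W\mid A,X)=0,\qquad\text{where }
W=\{\varepsilon,\ R\varepsilon-\rho(X),\ R\}^\T.
\end{equation}
The estimating function of Sun and Ye is $\tilde\varphi(O;\theta,\eta)=ZW$, with
nuisance parameter $\eta=(\pi,g^*,\rho,h^*)$.

Their Theorem 2 concerns estimators based on $E(Z\psi)=0$ with nonparametric
first steps. As in their derivation, the regressions $E(A\mid X)$ and
$E(M\mid A,X)$ are left unrestricted. Under a general law $Q$, put
$Z_Q=A-E_Q(A\mid X)$ and $R_Q=M-E_Q(M\mid A,X)$. The target $\theta(Q)$ of such
an estimator is the root of
\[
m_Q(t)=E_Q\bigl[Z_Q\{Y-t_1M-t_2A,\ R_Q(Y-t_1M),\ M-t_3A\}^\T\bigr].
\]
This map is affine in $t$. Call its Jacobian $D_Q$. With $v=E(Z^2)$,
\[
D\equiv D_P=-\begin{pmatrix}\theta_3v&v&0\\ \kappa&0&0\\ 0&0&v\end{pmatrix},
\]
which is invertible exactly when $\kappa\ne0$.

\begin{theorem}
\label{thm:if}
If $\kappa\neq0$, then $\theta(P)=\theta$, and every estimator of
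$\theta(\cdot)$ which is regular and asymptotically linear at $P$ in the
nonparametric model has influence function
$-D^{-1}\tilde\varphi(O;\theta,\eta)$.
\end{theorem}

Following \cite{mawii}, Sun and Ye split the score into four conditional scores
and compute an adjustment term for each regression. We instead center the moment
at the true $g^*$, $\rho$ and $h^*$ before differentiating. The derivatives of
the regressions then disappear by (\ref{eq:w}), whatever their values. This is
an instance of the familiar orthogonality principle \citep{newey,dml}; see
\cite{chen} for its general relation to pathwise differentiability.

\begin{remark}
Theorem \ref{thm:if} differs in two places from the statement printed by Sun and
Ye. First, $\rho(X)$ is multiplied by $A-\pi(X)$, as it is in their proof.
Second, their matrix is $\Delta=E(Z\,\partial\psi/\partial\theta)$. It equals
$D$ if the mediator residual is held fixed in the differentiation. If only $h^*$
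is held fixed, $\Delta$ has the same determinant as $D$, but its $(2,3)$ entry
is $-E\{ZA(Y-\theta_1M)\}$, and the statement can then fail.

For an example without covariates, take $A\sim\mathrm{Bernoulli}(1/2)$,
$M\mid A\sim\mathcal N(sA,1+A)$ and an independent $Y\sim\mathcal N(1,1)$. The
model holds with $\theta=(0,0,s)^\T$. At $s=0$ the score is $S=AM/2$, and
$v=\kappa=-\Delta_{23}=1/4$ and $E(\tilde\varphi S)=(0,0,1/4)^\T$. Hence
$-\Delta^{-1}E(\tilde\varphi S)=(-1,0,1)^\T$, whereas (\ref{eq:grad}) requires
$d\theta/ds=(0,0,1)^\T$.
\end{remark}

\subsection{Multiple robustness}

The bias of $\tilde\varphi$ under misspecification has the product form familiar
from doubly robust estimation.

\begin{lemma}
\label{lem:mr}
Let $\bar\eta=(\bar\pi,\bar g,\bar\rho,\bar h)$ be functions of $X$ with
$\bar\pi,\bar g,\bar h\in L^3(P)$ and $\bar\rho\in L^{3/2}(P)$. Put
$\delta_g=g^*-\bar g$, $\delta_\rho=\rho-\bar\rho$ and $\delta_h=h^*-\bar h$.
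Then
\[
E\{\tilde\varphi(O;\theta,\bar\eta)\}
=E\bigl\{(\pi-\bar\pi)\,
(\delta_g,\ \delta_\rho+\delta_g\delta_h,\ \delta_h)^\T\bigr\}.
\]
\end{lemma}

In proving their Lemma 2, Sun and Ye check unbiasedness separately when
$(\pi,g^*)$, $(\pi,h^*)$ or $(g^*,\rho,h^*)$ is correct. Lemma \ref{lem:mr}
covers all three cases, and shows that in the first two a correct $\pi$ is
enough. The passage from unbiasedness to asymptotic normality is the standard
Taylor expansion for estimating equations, which we neither change nor repeat.

\section{Discussion}
\label{sec:dis}

Identification in model (\ref{eq:model}) rests on two conditional means and one
conditional covariance. In each of them the model isolates the contribution of
$U$, randomization makes that contribution a function of $X$, and
heteroscedasticity prevents a wrong coefficient from being absorbed into it. It
suffices that the variance of the mediator respond to the exposure on a set of
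strata of positive probability. The stronger condition $\kappa\ne0$ belongs to
the particular weight $A-\pi(X)$ chosen for estimation, and has to be checked
separately when that weight is used.

\section*{Appendix}
\renewcommand{\theequation}{A\arabic{equation}}
\setcounter{equation}{0}

\subsection*{Proof of Theorem \ref{thm:id}}

Condition on $(A,X)$, so that $A$ is a constant and, by (\ref{eq:rand}), $U$ has
its law given $X$. By (\ref{eq:model}) and iterated expectations, we may replace
$Y$ by $\theta_1M+\theta_2A+g$ in a mean or in a covariance with $M$. Likewise
we may replace $M$ by $\theta_3A+h$ in a mean or in a covariance with $g$, so
that $\cov(M,g\mid A,X)=\rho(X)$. Hence
\begin{align}
E(M-t_3A\mid A,X)&=(\theta_3-t_3)\,A+h^*(X),\label{eq:a1}\\
\cov(M,\,Y-t_1M\mid A,X)&=(\theta_1-t_1)\var(M\mid A,X)+\rho(X),\label{eq:a2}\\
E(Y-\theta_1M-t_2A\mid A,X)&=(\theta_2-t_2)\,A+g^*(X).\label{eq:a3}
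\end{align}
By (\ref{eq:het}), $\var(M\mid A,X)$ is not a function of $X$, and so neither is
$A$. Each line is therefore a function of $X$ if and only if its $t_j$ equals
$\theta_j$. Read in order, the left sides determine $\theta$ from the law of
$O$.

Equation (\ref{eq:res}) says that $E(\psi\mid A,X)$ is a function of $X$. The
third component of this vector is (\ref{eq:a1}). When $t_3=\theta_3$, the first
factor of $\psi_2$ is $M-E(M\mid A,X)$, so the second component is
(\ref{eq:a2}). When $t_1=\theta_1$, the first component is (\ref{eq:a3}). Thus
(\ref{eq:res}) holds if and only if $t=\theta$. \hfill$\square$

\subsection*{Proof of Theorem \ref{thm:if}}

We use one standard consequence of Le Cam's third lemma (\citealp{newey};
\citealp[Chapter 25]{vdv}). Let $P_s$ be a path through $P=P_0$, differentiable
in quadratic mean with score $S$, along which $\theta(P_s)$ is differentiable at
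$0$. If an estimator of $\theta(\cdot)$ is regular along this path and
asymptotically linear at $P$, with influence function $\phi$ of mean zero and
finite variance, then
\begin{equation}
\label{eq:grad}
d\theta(P_s)/ds\,\big|_{s=0}=E(\phi S).
\end{equation}

Take $dP_s=(1+sS)\,dP$ with $S=S(O)$ bounded and of mean zero, and write a
subscript $s$ for $Q=P_s$. Under $P_s$, the residual $Z_s$ is orthogonal to
functions of $X$, and $R_s$ is orthogonal to functions of $(A,X)$ such as
$Z_s(\theta_2A+g^*)$. Therefore
\[
m_s(\theta)=E_s\{Z_s(\varepsilon,\ R_s\varepsilon-\rho,\ R)^\T\},
\]
where $\varepsilon$, $\rho$ and $R$ do not vary with $s$. By (\ref{eq:w}),
$m_0(\theta)=E(ZW)=0$, so $\theta(P)=\theta$. With a dot for the derivative at
$s=0$, the product rule gives
\[
\dot m(\theta)=E(ZWS)+E(\dot ZW)+\{0,\ E(Z\dot R\varepsilon),\ 0\}^\T .
\]
Both $\dot Z$ and $\dot R$ are functions of $(A,X)$, so the last two terms
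vanish by (\ref{eq:w}). Since $\theta(P_s)-\theta=-D_s^{-1}m_s(\theta)$ and
$D_s\to D$, equation (\ref{eq:grad}) gives $E(\phi S)=E(-D^{-1}ZWS)$. This holds
for all bounded $S$ of mean zero, and $\phi$ and $ZW$ both have mean zero. Hence
$\phi=-D^{-1}ZW$.

To justify the differentiation and the limit $D_s\to D$, note that for any
integrable $V$ and any $\sigma$-field $\mathcal F$,
\[
E_s(V\mid\mathcal F)
=\frac{E(V\mid\mathcal F)+sE(VS\mid\mathcal F)}{1+sE(S\mid\mathcal F)}.
\]
For $|s|\sup|S|\le1/2$, this ratio and its derivative in $s$ are bounded by a
constant multiple of $E(|V|\mid\mathcal F)$. Thus $Z_s$, $R_s$ and their
derivatives have a common bound in $L^3(P)$, while $\rho\in L^{3/2}(P)$.
H\"older's inequality and dominated convergence then apply. \hfill$\square$

\subsection*{Proof of Lemma \ref{lem:mr}}

By definition,
\[
\tilde\varphi(O;\theta,\bar\eta)=(A-\bar\pi)
\{\varepsilon+\delta_g,\ (R+\delta_h)(\varepsilon+\delta_g)-\bar\rho,\
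R+\delta_h\}^\T .
\]
By (\ref{eq:w}), the vector in braces has conditional mean
$(\delta_g,\ \delta_\rho+\delta_g\delta_h,\ \delta_h)^\T$ given $(A,X)$. This is
a function of $X$, so conditioning next on $X$ replaces $A-\bar\pi$ by
$\pi-\bar\pi$. \hfill$\square$

\end{document}
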